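\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbf{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\begin{document}

\title{Model-free Value Iteration with Sharp Worst-case Rates for Indefinite
Stochastic Linear Quadratic Problems with Finite Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a model-free value iteration (VI) algorithm for infinite-horizon stochastic linear quadratic (SLQ) problems in continuous time. The system need only be mean-square stabilizable and the optimal value finite, so the weights may be indefinite and an optimal control need not exist. Under the usual rank condition on the data, the algorithm approximates the value matrix and returns a stabilizing, nearly optimal gain. With $n$ states and exact moments, including one drift statistic, $N$ iterations give error $O(N^{-1/2^{n-1}})$. With $M$ sample paths having finite fourth moments, the error is $O(M^{-1/2^{n+1}})$ at any fixed confidence level. Both bounds are uniform over bounded families with fixed margins of stabilizability, excitation and effective control weight. Examples with $n$ inputs show that, on such families, the first exponent is exact for this iteration and the second cannot be improved by any learning method.
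\end{abstract}

\section{INTRODUCTION}

The stochastic linear quadratic (SLQ) problem goes back to Wonham \cite{Wonham}. When the control enters the diffusion, the problem can be meaningful even if the control weight is indefinite (Chen, Li and Zhou \cite{CLZ}). In infinite horizon it is governed by a stochastic algebraic Riccati equation (SARE) and, more generally, by a linear matrix inequality (LMI); see Ait Rami and Zhou \cite{RZ}, Ait Rami, Zhou and Moore \cite{RZM} and Ait Rami et al.\ \cite{RCMZ}. For known coefficients, Guo and Liang \cite{GL} reduced the SARE to a discrete-time equation whose fixed point iteration converges linearly under definiteness and detectability conditions.

For unknown coefficients, Bian and Jiang \cite{BJ16,BJ19} developed continuous-time value iteration (VI) and studied its robustness. Policy iteration for SLQ problems appears in Li et al.\ \cite{LLPX} and Zhang and Li \cite{ZL}. The closest work to ours is Wang and Zhang \cite{WZ}. Their Theorem 3 states that a model-free VI with diminishing steps and resets converges, provided that the system is stabilizable and exactly observable, $R>0$, $Q\ge0$, and the expectations are exact and satisfy a rank condition. It gives no rate, and indefinite control weights are left as a question. Recently, Cao, Wang and Cao \cite{CWC} treated indefinite weights by a model-free policy iteration without an initial stabilizer, assuming that the LMI is strictly feasible.

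In this work we assume only stabilizability and finiteness of the value, which are exactly the conditions for a value matrix to exist. Put $\alpha=2^{-n}$, where $n$ is the state dimension. Under the rank condition of \cite{WZ} we prove the following.
\begin{enumerate}
\item[(1)] From the data of \cite{WZ} alone, a regularized VI approximates the value matrix and produces stabilizing, nearly optimal gains at a polynomial rate.
\item[(2)] One more statistic of the same experiment, which estimates the drift, allows the step size $1$. The error after $N$ iterations is then $O(N^{-2\alpha})$. It decays geometrically if the LMI is strictly feasible, as it is in \cite{WZ,CWC}.
\item[(3)] With averages over $M$ paths in place of expectations, the error is $O(M^{-\alpha/2})$ at any fixed confidence level. Here and in (2) the input must have a finite fourth moment.
\item[(4)] The polynomial bounds are uniform over the classes $\cC_\kappa$ of Section \ref{s2}, given a fixed margin in the rank condition. They involve no observability constant and no stability margin of the optimal closed loop. For problems with $n$ inputs and large $\kappa$, the exponent $2\alpha$ is exact for this VI, even among the problems of \cite{WZ}. The exponent $\alpha/2$ is minimax optimal over all learning methods when $Q$ may have any sign.
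\end{enumerate}

Several tools are borrowed. The step in (2) is a Cayley transformation, as in \cite{GL}. The first part of the proof of Theorem 1 adapts the facial reduction argument behind Sturm's H\"older error bound for a fixed LMI \cite{Sturm}; the uniform bound needs a different argument. Reading a stationary policy from an occupation measure is standard for Markov decision processes \cite{Put}. The chain of square roots in our examples is known from LMIs \cite{Sturm} and from decomposable critical branching processes \cite{FN}.

Section \ref{s2} states the problem and proves an error bound. Section \ref{s3} analyzes an off-line algorithm, and Section \ref{s4} turns it into a model-free one. Section \ref{s5} contains examples and lower bounds, and Section \ref{s6} concludes.

\head{Notations.} $\Sy^n$ is the space of real symmetric $n\times n$ matrices, with the semidefinite order and $\ip XY=\tr(XY)$. We write $|\cdot|$ for the Euclidean or spectral norm and $|\cdot|_F$ for the Frobenius norm. For a linear map $\mathcal M$ between such spaces, $\|\mathcal M\|$ is the norm induced by $|\cdot|$ and $\mathcal M^*$ is the adjoint. Testing against $vv^\top$ shows that
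\begin{equation}\label{adj}
|\mathcal M^*(Z)|\le\|\mathcal M\|\tr Z\qquad(Z\ge0).
\end{equation}
The process $w$ is a scalar Brownian motion on a filtered probability space, and $L^2_{\mathcal F}$ consists of the progressively measurable $\psi$ with $\E\int_0^\infty|\psi|^2ds<\infty$. The letter $c$ denotes a positive constant that may change from line to line. It never depends on the parameters of the algorithms.

\section{PROBLEM FORMULATION AND SOME PRELIMINARY ESTIMATES}\label{s2}

The state $x\in\R^n$ and the control $u\in\R^m$ obey
\begin{equation}\label{sys}
dx=(Ax+Bu)\,ds+(Cx+Du)\,dw,\qquad x(0)=x_0 .
\end{equation}
A control is admissible if $u$ and $x$ belong to $L^2_{\mathcal F}$. With $z=(x^\top,u^\top)^\top$, its cost is
\[
J(u)=\E\int_0^\infty z^\top\Lambda z\,ds .
\]
Here $\Lambda\in\Sy^{n+m}$ is arbitrary, with diagonal blocks $Q$ and $R$. Put
\[
W_0=[I\ \ 0],\qquad\Gamma=[A\ \ B],\qquad\Sigma=[C\ \ D],\qquad
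\Phi_K=\begin{bmatrix}I\\K\end{bmatrix},
\]
\[
\cL(P)=W_0^\top P\Gamma+\Gamma^\top PW_0+\Sigma^\top P\Sigma,\qquad F(P)=\Lambda+\cL(P).
\]

\head{Definition 1} A gain $K$ is stabilizing if $u=Kx$ gives $\E|x(s)|^2\to0$ for every $x_0$.
\medskip

We use the Lyapunov criterion (see \cite{RZ}). A gain $K$ is stabilizing if and only if $\Phi_K^\top\cL(H)\Phi_K=-I$ for some $H>0$, and if and only if $\cL^*(\Phi_KX\Phi_K^\top)<0$ for some $X>0$. For such $K$, the inequality $\Phi_K^\top\cL(Y)\Phi_K\le0$ implies $Y\ge0$, and the cost is $x_0^\top P_Kx_0$, where $\Phi_K^\top F(P_K)\Phi_K=0$.

The following assumption is in force throughout.

\head{Assumption 1} There is a stabilizing gain $\bar K$, and $\inf_uJ(u)>-\infty$ for every $x_0$.

\head{Problem (SLQ)} Without knowing $A,B,C,D$ or $\bar K$, approximate $\inf_uJ(u)$ and find a stabilizing gain whose cost is close to it.
\medskip

The next lemma is known \cite{RZM}. We recall the argument for our class of controls.

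\head{Lemma 1} There is $P^*\in\Sy^n$ with $\inf_uJ(u)=x_0^\top P^*x_0$ and $F^*:=F(P^*)\ge0$. Every $P$ with $F(P)\ge0$ satisfies $P\le P^*$.

\head{Proof} By It\^o's formula, for admissible $u$ and any $P\in\Sy^n$,
\begin{equation}\label{ito}
J(u)=x_0^\top Px_0+\E\int_0^\infty z^\top F(P)z\,ds .
\end{equation}
Consider first the controls adapted to $w$. The admissible pairs $(x_0,u)$ form a vector space on which $J$ is a quadratic form. Hence the infimum over $u$ is homogeneous of degree two in $x_0$ and obeys the parallelogram law. Being bounded above by $x_0^\top P_{\bar K}x_0$, it is a quadratic form $x_0^\top P^*x_0$.

The form $J-x_0^\top P^*x_0$ is nonnegative, so linear combinations of nearly optimal pairs are nearly optimal. Apply a constant control on $[0,t]$. Continue with the combination, with coefficients $x_i(t)$, of time-shifted nearly optimal controls for the basis vectors. In the limit this gives $\E\int_0^tz^\top F^*z\,ds\ge0$. Dividing by $t$ and letting $t\to0$ yields $F^*\ge0$. Now \eqref{ito} shows that general controls have the same infimum, and it proves the last claim.\done

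Fix $H>0$ with $\Phi_{\bar K}^\top\cL(H)\Phi_{\bar K}=-I$. Testing on an eigenvector of $H$ gives $H\ge I/(2|A+B\bar K|)$.

\head{Definition 2} The class $\cC_\kappa$ consists of the problems satisfying Assumption 1 for which $R+D^\top P^*D\ge I/\kappa$ and, for some choice of $\bar K$, the norms of $\Gamma,\Sigma,\Lambda,P^*,\bar K,H$ are at most $\kappa$. A problem is strictly feasible if $F(P)>0$ for some $P$.

\head{Remark 1.} The problems of \cite{WZ}, where $\Lambda=\diag(Q,R)$, $Q\ge0$, $R>0$ and $[A,C|Q]$ is exactly observable, are strictly feasible. Otherwise separation gives $0\ne Z\ge0$ with $\cL^*(Z)=0$ and $\ip\Lambda Z\le0$. Then $Z=\diag(X,0)$, $QX=0$ and $AX+XA^\top+CXC^\top=0$. Every uncontrolled motion starting in the range of $X$ therefore has $Qx\equiv0$, contrary to exact observability.

\head{Theorem 1} There is $c$ such that, for $0<d\le1$,
\[
F(P)+dI\ge0\quad\Longrightarrow\quad P\le P^*+c\,d^{\alpha}I,\qquad\alpha=2^{-n}.
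\]
On $\cC_\kappa$ the constant depends only on $n,m,\kappa$. For a strictly feasible problem, $c\,d^\alpha$ may be replaced by $c'd$, where $c'$ depends on the problem.
\medskip

The proof uses an auxiliary discrete-time system. Let $0<h\le1$ and $\hG\in\R^{n\times(n+m)}$ satisfy
\begin{equation}\label{small}
h(1+|\Gamma|)\,|\hG-\Gamma|\le\eta\le\eta_0,
\end{equation}
where $\eta_0$ is a small constant. Define
\[
W=W_0-\tfrac h2\hG,\qquad W_1=W+h\Gamma,\qquad W_2=\sqrt h\,\Sigma,\qquad
\cL_h(E)=\frac1h\Big(\sum_{j=1}^2W_j^\top EW_j-W^\top EW\Big).
\]
Expanding gives $\cL_h(E)=\cL(E)+\frac h2[(\Gamma-\hG)^\top E\Gamma+\Gamma^\top E(\Gamma-\hG)]$. Hence $\|\cL_h-\cL\|\le\eta$, and $\cL_h=\cL$ if $\hG=\Gamma$.

Let $\bar A=A+B\bar K$. Since $\bar A^\top H+H\bar A<0$, the inverse of $I-\frac h2\bar A$ is a contraction in the norm defined by $H$. For small $\eta_0$ it follows that $W\Phi_{\bar K}$ has a bounded inverse and $\Phi_{\bar K}^\top\cL_h(H)\Phi_{\bar K}\le-I/2$. So $\bar U=\Phi_{\bar K}(W\Phi_{\bar K})^{-1}$ satisfies
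\begin{equation}\label{stab}
W\bar U=I,\qquad|\bar U|\le c,\qquad\sum_j(W_j\bar U)^\top HW_j\bar U\le\gamma^3H,\qquad\gamma=e^{-ah},
\end{equation}
for a constant $a\in(0,1]$. Note that $h/c\le1-\gamma\le h$. The numbers $\eta_0$, $a$ and the constants in Lemmas 2--4 depend only on $n,m$ and a bound for the norms listed in Definition 2.

For $E\ge0$ and $0<d\le2$ define the Bellman map $\cB_d$ by
\[
y^\top\cB_d(E)y=\min_{Wz=y}z^\top\Big[h(F^*+dI)+\sum_jW_j^\top EW_j\Big]z .
\]
It is continuous and nondecreasing in $E$ and $d$. Moreover $\cB_d(\mu E)\le\mu\cB_d(E)$ for $\mu\ge1$, and $\cB_d(4E)\le4\cB_{d/4}(E)$. Taking $z=\bar Uy$ shows that
\begin{equation}\label{inv}
\cB_d(\mu H)\le\mu H\qquad\text{for all }\mu\ge c .
\end{equation}

\head{Lemma 2} The map $\cB_d$ has a fixed point $E_d$, nondecreasing in $d$, with $dI/c\le E_d\le cI$ and $E_d\le4E_{d/4}$. Let $z=Uy$ be the minimizer at $E_d$, and put
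\[
\cA(E)=\sum_j(W_jU)^\top EW_jU,\qquad\Omega=U^\top(F^*+dI)U,\qquad\cG_d=F^*+dI+\cL_h(E_d).
\]
Then $E_d=\cA(E_d)+h\Omega$, the spectral radius of $\cA$ is less than one, $\cG_d\ge0$ and $\cG_dU=0$. Finally, $F^*+dI+\cL_h(E)\ge0$ implies $E\le E_d$.

\head{Proof} The iterates of $\cB_d$ from $0$ increase and are bounded by \eqref{inv}. Let $E_d$ be their limit. The comparisons between different $d$ hold for each iterate, hence for the limit. The fixed point equation says that $z^\top\cG_dz\ge0$, with equality on the range of $U$, and that $E_d=\cA(E_d)+h\Omega$. Since $\Omega>0$ and $\cA$ preserves order, the spectral radius of $\cA$ is less than one.

If $F^*+dI+\cL_h(E)\ge0$, then $E\le\cA(E)+h\Omega$, so $E-E_d\le\cA^k(E-E_d)\to0$. Applying this to $E=dI/c$ gives the lower bound.\done

\head{Lemma 3} Let $\pi$ be an orthogonal projection in $\R^n$ and $E=\pi E\pi\in\Sy^n$. Let $Z\ge0$ satisfy $\gamma\sum_j\pi W_jZW_j^\top\pi\le\pi WZW^\top\pi$. Then
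\[
|EWZ^{1/2}|_F\le c\,|\cL_h(E)Z^{1/2}|_F .
\]

\head{Proof} Recall that $M_1M_1^\top\le\rho M_2M_2^\top$ implies $M_1=M_2V$ for some $V$ with $VV^\top\le\rho I$ (Douglas \cite{Dou}). Hence $\pi W_jZ^{1/2}=\pi WZ^{1/2}V_j$ with $\sum_jV_jV_j^\top\le\gamma^{-1}I$. Put $Y=EWZ^{1/2}$, $A_j=W_j\bar U$ and $\Psi(Y')=\sum_jA_j^\top Y'V_j$. Then
\[
h\bar U^\top\cL_h(E)Z^{1/2}=\Psi(Y)-Y .
\]
We have $\Psi^k(Y')=\sum_\nu A_\nu^\top Y'V_\nu$, where $\nu$ runs over $\{1,2\}^k$ and $A_\nu,V_\nu$ are the corresponding products. By the Cauchy--Schwarz inequality and \eqref{stab},
\[
|\Psi^k(Y')|_F^2\le\Big|\sum_\nu A_\nu^\top A_\nu\Big|\sum_\nu|Y'V_\nu|_F^2\le c\,\gamma^{3k}\gamma^{-k}|Y'|_F^2 .
\]
Thus $\mathrm{id}-\Psi$ has an inverse of norm at most $c/(1-\gamma)\le c/h$, and the claim follows.\done

\head{Proof of Theorem 1} Suppose $F(\bar P)\ge\sigma I$ with $\sigma>0$. Then $F\ge0$ at $(\sigma P+d\bar P)/(\sigma+d)$, and Lemma 1 gives $P-P^*\le d(P^*-\bar P)/\sigma$. This is the last claim. For the others take $h=1$ and $\hG=\Gamma$, so that $\cL_h=\cL$. By Lemma 2 it suffices to prove $|E_d|\le cd^\alpha$.

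\smallskip\noindent\emph{Part 1: a fixed problem.} Let $b=\sup_d|E_d|$. We prove the following by induction on $r$. For each $r$-dimensional subspace $\mathcal V\subset\R^n$ there is $c$ such that
\[
0\le E\le bI,\quad\operatorname{range}E\subset\mathcal V,\quad F^*+\varepsilon I+\cL(E)\ge0
\quad\Longrightarrow\quad|E|\le c\,\varepsilon^{2^{-r}}
\]
for all $\varepsilon>0$. The cases $r=0$ and $\varepsilon\ge1$ are trivial. Let $\pi$ project onto $\mathcal V$, and let $\mathcal N$ be the common kernel of $F^*,\pi W,\pi W_1,\pi W_2$. For every symmetric $E'$ with range in $\mathcal V$, the matrix $F^*+\cL(E')$ vanishes on $\mathcal N$.

Suppose one such matrix is at least $\sigma I$ on $\mathcal N^\perp$, with $\sigma>0$. Then $F\ge0$ at $P^*+(\sigma E+\varepsilon E')/(\sigma+\varepsilon)$. Lemma 1 gives $E\le-\varepsilon E'/\sigma$, which is enough.

Otherwise separation gives $0\ne Z\ge0$, with range in $\mathcal N^\perp$, such that $\ip{F^*+\cL(E')}Z\le0$ for all these $E'$. Hence $F^*Z=0$ and
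\[
X:=\pi WZW^\top\pi=\sum_j\pi W_jZW_j^\top\pi .
\]
Here $X\neq0$, since otherwise the range of $Z$ would lie in $\mathcal N$. Fix a unit vector $v$ in the range of $X$. The bounded matrix $G=F^*+\varepsilon I+\cL(E)\ge0$ has $\ip GZ=\varepsilon\tr Z$. So $|GZ^{1/2}|_F$ and $|\cL(E)Z^{1/2}|_F$ are at most $c\sqrt\varepsilon$, and Lemma 3 gives $|Ev|\le c\sqrt\varepsilon$. The compression of $E$ to $\mathcal V\cap v^\perp$ therefore differs from $E$ by at most $c\sqrt\varepsilon$. It satisfies the hypotheses with $c\sqrt\varepsilon$ in place of $\varepsilon$, and the induction is complete. The case $r=n$ is the required bound.

\smallskip\noindent\emph{Part 2: uniformity on $\cC_\kappa$.} Now all constants depend only on $n,m,\kappa$. The lower right block of $\cG_d$ is at least $I/\kappa$, and $\cG_dU=0$. So $U=\Phi_K(W\Phi_K)^{-1}$ with $|K|\le c$. Since $E_d>0$ and $\Phi_K^\top\cL(E_d)\Phi_K<0$, the matrix $A+BK$ is Hurwitz. Thus $|\det W\Phi_K|\ge1$, and Cramer's rule gives $|U|\le c$.

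Let $X=I+\cA^*(X)$, $Z_d=UXU^\top$ and $g(d)=d\tr Z_d$. Then $\cL^*(Z_d)=-I$ and $\cG_dZ_d=0$, so $g(d)\le\tr E_d\le c$. For $d\le1$ put $\Delta=E_{2d}-E_d\ge0$. From $\cG_{2d}=\cG_d+dI+\cL(\Delta)$ we get
\begin{equation}\label{gg}
0\le\ip{\cG_{2d}}{Z_d}=g(d)-\tr\Delta,\qquad0\le\ip{\cG_d}{Z_{2d}}=\tr\Delta-\tfrac12g(2d).
\end{equation}
In particular $|\cL(\Delta)Z_d^{1/2}|_F^2=|(\cG_{2d}-dI)Z_d^{1/2}|_F^2\le c\,g(d)$. By Lemma 3,
\begin{equation}\label{dxd}
\tr(\Delta X\Delta)\le c\,g(d).
\end{equation}

Let $\xi_1\le\dots\le\xi_n$ be the eigenvalues of $X$, and put $\xi_0=1$ and $\sigma=d^\alpha$. Let $i\in\{0,\dots,n\}$ be the largest index with $\xi_i\le\sigma^{1-2^i}$, and put $\ell=\sigma^{1-2^i}\ge1$. Then $d\ell\le\sigma$, and $\xi_{i+1}>\ell^2/\sigma$ if $i<n$. Let $\pi$ project onto the first $i$ eigenvectors. By \eqref{dxd},
\[
\ell\,|\Delta(I-\pi)|\le c\sqrt{\sigma g(d)} .
\]
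The matrix $Z'=U\pi X\pi U^\top$ has norm at most $c\ell$. Since $\pi X\pi\le X$, we have $\pi\cL^*(Z')\pi\le\pi(\cA^*(X)-X)\pi=-\pi$. Also $\cG_dZ'=0$. Therefore
\[
0\le\ip{\cG_{2d}}{Z'}=d\tr Z'+\ip\Delta{\cL^*(Z')}\le c\,d\ell-\tr(\pi\Delta\pi)+c\,\ell\,|\Delta(I-\pi)| .
\]
It follows that $\tr\Delta\le c\sigma+c\sqrt{\sigma g(d)}$. With \eqref{gg} this gives
\[
g(2d)\le\tfrac12g(d)+c\,d^\alpha .
\]
Since $g$ is bounded, iterating this inequality towards $d=0$ yields $g(d)\le cd^\alpha$. As $d\to0$, the matrices $E_d$ decrease to some $E\ge0$ with $F(P^*+E)\ge0$, and $E=0$ by Lemma 1. Hence \eqref{gg} gives $\tr E_d\le\sum_{j\ge1}g(2^{-j}d)\le cd^\alpha$.\done

\section{AN OFF-LINE ALGORITHM FOR THE INDEFINITE SLQ PROBLEM}\label{s3}

Algorithm 1 takes a linear map $\hL:\Sy^n\to\Sy^{n+m}$ approximating $\cL$, and a matrix $\hG$, which may be zero. Its first loop is the value iteration. Its second loop averages the policies found along the way into one gain. Each iteration applies $\hL$ or its adjoint once.

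\begin{algorithm}[h]
\caption{}
\begin{algorithmic}[1]
\State Choose $N\ge1$, $h,\delta\in(0,1]$ and $\lambda\ge3$. Set $\eta=\delta/\lambda^2$, $W=W_0-\frac h2\hG$, $P_0=\lambda I$, $X_N=I$.
\For{$k=0,\dots,N-1$}
\State $G_k\gets\Lambda+\hL(P_k)+\delta I$
\State Find $U_k$ such that $z=U_ky$ minimizes $z^\top G_kz$ subject to $Wz=y$.
\State $P_{k+1}\gets P_k+h\,U_k^\top G_kU_k$
\EndFor
\For{$k=N-1,\dots,0$}
\State $Z_k\gets U_kX_{k+1}U_k^\top$,\quad $X_k\gets X_{k+1}+h\hL^*(Z_k)+h\eta(\tr Z_k)I$
\EndFor
\State $Z\gets h\sum_kZ_k$. Return $P_N$ and $K=Z_{ux}Z_{xx}^{-1}$, where $Z_{xx},Z_{ux}$ are the left blocks of $Z$.
\end{algorithmic}
\end{algorithm}

Line 4 is one linear system of order $2n+m$. For $\hG=0$, line 5 adds $h$ times a Schur complement of $G_k$. This is the update of \cite{WZ} with $Q,R$ replaced by $Q+\delta I,R+\delta I$.

We say that the output is \emph{$\varepsilon$-accurate} if all steps are well defined, $K$ is stabilizing, and
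\[
0\le P_N-P^*\le\varepsilon I,\qquad0\le P_K-P^*\le\varepsilon I .
\]

\head{Theorem 2} There is $c$ with the following property. If $\lambda\ge c$, $T:=Nh\ge c\log\lambda$ and
\begin{equation}\label{acc}
\|\hL-\cL\|+h(1+|\Gamma|)\,|\hG-\Gamma|\le\delta/\lambda^2,
\end{equation}
then the output of Algorithm 1 is $\varepsilon$-accurate with
\[
\varepsilon=c\,(T^{-2}+\delta)^{\alpha}.
\]
On $\cC_\kappa$ the constant depends only on $n,m,\kappa$. For a strictly feasible problem one may take $\varepsilon=c'(e^{-T/c'}+\delta)$, where $c'$ depends on the problem.
\medskip

The proof rests on the next lemma. It shows that a regularization of size $d$ creates a decay rate of order at least $\sqrt d$.

\head{Lemma 4} In the setting of Lemma 2, let $\beta_d=\max\{\sqrt d,\ d/|E_d|\}$. There is $\bar E_d$ with
\[
E_d\le\bar E_d\le2E_d,\qquad\cB_d(\bar E_d)\le(1-h\beta_d/c)\,\bar E_d .
\]

\head{Proof} Write $E=E_d$ and $Y=h\sum_{k\ge0}\gamma^k\cA^k(\Omega)$, so that $0\le Y\le E$. Given $y\in\R^n$, let
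\[
X=yy^\top+\gamma\cA^*(X),\qquad Z=UXU^\top,\qquad\omega=\ip{F^*+dI}Z .
\]
Then $y^\top Yy=h\omega$. Since $\cG_dU=0$, Lemma 3 gives
\[
\tr(EXE)\le c\,|(F^*+dI)Z^{1/2}|_F^2\le c\,\omega .
\]
Also $d\tr X=d\tr(WZW^\top)\le c\,\omega$. As $2\sqrt d\,E\le E^2+dI$ and $E\le|E|I$, we obtain $\beta_d\ip EX\le c\,\omega$. Using $\beta_d\le c$,
\[
y^\top Ey=\ip{E-\gamma\cA(E)}X=(1-\gamma)\ip EX+\gamma h\omega\le c\,h\omega/\beta_d .
\]
Thus $Y\ge\beta_dE/c$. Put $\bar E_d=2E-\gamma Y$. From $\cA(E)=E-h\Omega$ and $\gamma\cA(Y)=Y-h\Omega$ we get
\[
\cB_d(\bar E_d)\le h\Omega+\cA(\bar E_d)=2E-Y=\bar E_d-(1-\gamma)Y,
\]
which proves the lemma.\done

\head{Proof of Theorem 2} For large $\lambda$, condition \eqref{acc} implies \eqref{small}, and $\lambda I\ge P^*$. Put $\Delta_k=P_k-P^*$.

\smallskip\noindent\emph{Step 1: comparison.} Choose $\mu_0=c\lambda$ so that $0\le\Delta_0\le\mu_0H$ and \eqref{inv} holds for $\mu_0$. Suppose $0\le\Delta_k\le\mu_0H$. Then $G_k=F^*+\cL_h(\Delta_k)+\Xi_k$, where
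\[
\Xi_k=\delta I+(\hL-\cL)(P_k)+(\cL-\cL_h)(\Delta_k),\qquad|\Xi_k-\delta I|\le c\eta\lambda\le\delta/2
\]
for large $\lambda$. Hence
\[
W^\top\Delta_kW+hG_k=h(F^*+\Xi_k)+\sum_jW_j^\top\Delta_kW_j>0 .
\]
As $W$ is surjective, $U_k$ exists and is unique. Moreover $y^\top\Delta_{k+1}y$ is the minimum of this quadratic form over $Wz=y$. By induction, for all $k$,
\begin{equation}\label{cmp}
0\le\Delta_{k+1}\le\cB_{2\delta}(\Delta_k)\le\mu_0H .
\end{equation}

\smallskip\noindent\emph{Step 2: the value.} Let $2\delta\le d\le2$. For large $\lambda$ we have $\eta|E_d|\le d$, so $F(P^*+E_d)+2dI\ge0$. Theorem 1 gives $|E_d|\le cd^\alpha$ for $d\le1/2$, and for larger $d$ this follows from Lemma 2. By \eqref{cmp} and Lemma 4,
\[
\Delta_k\le\mu\bar E_d,\quad\mu\ge1\quad\Longrightarrow\quad\Delta_{k+1}\le\mu(1-h\beta_d/c)\,\bar E_d .
\]
In particular, once $\Delta_k\le\bar E_d$, this remains true.

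Apply this successively to those $d_j=2\cdot4^{-j}$, $j\ge0$, that are at least $2\delta$, and measure time by $kh$. Since $\Delta_0\le c\lambda\bar E_{d_0}$, the iterates fall below $\bar E_{d_0}$ within time $c\log\lambda$. This is at most $T/2$ if the constant in the theorem is large. Since $\bar E_{d_{j-1}}\le8\bar E_{d_j}$, passing from level $j-1$ to level $j$ takes time at most $c/\beta_{d_j}\le c\,2^j$. So level $j$ is reached by time $T/2+c(2^j-1)$. The last level reached by time $T$ therefore has $d_j\le c(T^{-2}+\delta)$, and
\[
\Delta_N\le2E_{d_j}\le c\,(T^{-2}+\delta)^\alpha I .
\]
In the strictly feasible case $|E_d|\le c'd$, so $\beta_d\ge1/c'$ and each level takes bounded time. After enlarging $c'$ we get $\Delta_N\le c'(e^{-T/c'}+\delta)I$.

\smallskip\noindent\emph{Step 3: the gain.} Since $WZ_kW^\top=X_{k+1}$,
\[
X_k=\sum_jW_jZ_kW_j^\top+h\big[(\hL-\cL_h)^*(Z_k)+\eta(\tr Z_k)I\big].
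\]
By \eqref{acc}, $\|\hL-\cL_h\|\le\eta$. So \eqref{adj} and backward induction give $X_k\ge0$ and $Z_k\ge0$. Summing line 8 and using \eqref{adj} again,
\begin{equation}\label{bal}
0\le X_0-I-\cL^*(Z)\le2\eta(\tr Z)I .
\end{equation}
Lines 5 and 8 also give
\[
\ip{P_{k+1}}{X_{k+1}}-\ip{P_k}{X_k}=h\ip{\Lambda+\delta I}{Z_k}-h\eta\tr P_k\tr Z_k .
\]
Sum over $k$, substitute $\Lambda=F^*-\cL(P^*)$, and use \eqref{bal} and $|P_k|\le c\lambda$. This yields
\[
\tr\Delta_N\ge\ip{F^*}Z+(\lambda-|P^*|)\tr X_0+(\delta-c\eta\lambda)\tr Z .
\]
For large $\lambda$ all three terms are nonnegative, and $\tr\Delta_N\le c$ by Step 2. Hence $\ip{F^*}Z\le\tr\Delta_N$ and, for large $\lambda$, $X_0\le I/2$. Then \eqref{bal} gives $\cL^*(Z)\le-I/2$.

If $Z_{xx}v=0$, then $ZW_0^\top v=0$, so $v^\top\cL^*(Z)v=v^\top\Sigma Z\Sigma^\top v\ge0$ and $v=0$. Thus $Z_{xx}>0$. Write $Z=\widetilde Z+\diag(0,\Xi)$ with $\widetilde Z=\Phi_KZ_{xx}\Phi_K^\top$ and $\Xi\ge0$. Then
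\[
\cL^*(\widetilde Z)=\cL^*(Z)-D\Xi D^\top\le-I/2,
\]
so $K$ is stabilizing and $P_K\ge P^*$. Finally $\ip{F(P_K)}{\widetilde Z}=0$, whence
\[
\tfrac12\tr(P_K-P^*)\le-\ip{P_K-P^*}{\cL^*(\widetilde Z)}=\ip{F^*}{\widetilde Z}\le\tr\Delta_N .
\]
Together with Step 2, this proves the theorem.\done

\section{MODEL-FREE VI ALGORITHM FOR THE INDEFINITE SLQ PROBLEM}\label{s4}

We now obtain $\hL$ and $\hG$ from data. Apply a square integrable input to \eqref{sys} on $[0,t_l]$. It need not be stabilizing. For $0\le t_0<\dots<t_l$ define
\[
\mathsf Z_i=\E\int_{t_{i-1}}^{t_i}zz^\top ds,\qquad
\mathsf X_i=\E\big[x(t_i)x(t_i)^\top-x(t_{i-1})x(t_{i-1})^\top\big].
\]
These are the data of \cite{WZ} in matrix form, and the rank condition of \cite{WZ} reads
\begin{equation}\label{rank}
\operatorname{span}\{\mathsf Z_1,\dots,\mathsf Z_l\}=\Sy^{n+m}.
\end{equation}
We call the least singular value of $G\mapsto(\ip G{\mathsf Z_i})_{i}$ the margin of \eqref{rank}. It\^o's formula gives $\ip{\cL(P)}{\mathsf Z_i}=\ip P{\mathsf X_i}$. So, under \eqref{rank}, the linear map
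\begin{equation}\label{ls}
\hL(P)=\arg\min_{G\in\Sy^{n+m}}\sum_{i=1}^l\big(\ip G{\mathsf Z_i}-\ip P{\mathsf X_i}\big)^2
\end{equation}
equals $\cL$. It is the matrix $\Theta$ of \cite{WZ}.

If $\E\int_0^{t_l}|u|^4ds<\infty$, the same paths also provide
\begin{equation}\label{drift}
\mathsf Y=\E\int_{t_0}^{t_l}dx\,z^\top,\qquad\hG=\mathsf Y\Big(\sum_i\mathsf Z_i\Big)^{-1}.
\end{equation}
The least eigenvalue of $\sum_i\mathsf Z_i$ is at least the margin of \eqref{rank}, as one sees by taking $G=vv^\top$. The stochastic integral in $\mathsf Y$ has mean zero, so $\hG=\Gamma$. Thus \eqref{drift} recovers the drift. It is used only to form $W$, and part (i) of Theorem 3 does without it.

\begin{algorithm}[h]
\caption{}
\begin{algorithmic}[1]
\State Apply an input satisfying \eqref{rank}, and record the moments or their sample averages.
\State Compute $\hL$ from \eqref{ls}. Set $\hG=0$, or compute $\hG$ from \eqref{drift}.
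\State Run Algorithm 1 and return $P_N$ and $K$.
\end{algorithmic}
\end{algorithm}

\head{Theorem 3} Let Assumption 1 and \eqref{rank} hold. In (ii) and (iii) assume also that $\E\int_0^{t_l}|u|^4ds<\infty$. There is $c$ such that Algorithm 2 has the following properties.
\begin{enumerate}
\item[(i)] Use exact moments and $\hG=0$, with $\lambda=\log N$, $h=N^{-2/3}/\lambda$ and $\delta=\lambda^2N^{-2/3}$. For $N\ge c$ the output is $\varepsilon$-accurate with
\[
\varepsilon=c\,T^{-1/2^{n-1}},\qquad T=Nh=N^{1/3}/\log N .
\]
\item[(ii)] Use exact moments and \eqref{drift}, with $\lambda=\log N$, $h=1$ and $\delta=2^{-N}$. For $N\ge c$ the output is $\varepsilon$-accurate with
\[
\varepsilon=c\,N^{-1/2^{n-1}} .
\]
For a strictly feasible problem one may take $\varepsilon=c'e^{-N/c'}$, where $c'$ depends on the problem.
\item[(iii)] Use averages over $M$ independent repetitions of the experiment in \eqref{ls} and \eqref{drift}. Take $c\le\lambda\le M^{1/6}$, $h=1$, $\delta=\lambda^3M^{-1/2}$ and $N=\lceil M^{1/4}\rceil$. With probability at least $1-c/\lambda^2$, the output is $\varepsilon$-accurate with
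\[
\varepsilon=c\,\lambda^{3/2^n}M^{-1/2^{n+1}} .
\]
If $\lambda=\log M$, then almost surely the output has this accuracy for all large $M$.
\end{enumerate}
On $\cC_\kappa$, the constant $c$ in (i) and (ii) depends only on $n,m,\kappa$. In (iii) it depends in addition on upper bounds for $l$, $t_l$, $|x_0|$, $\E\int_0^{t_l}|u|^4ds$ and a lower bound for the margin of \eqref{rank}.

\head{Proof} In (i), $\hL=\cL$, so \eqref{acc} becomes $(1+|\Gamma|)|\Gamma|\le\lambda$. Also $\delta=T^{-2}$. In (ii), the left side of \eqref{acc} is zero. In both cases all hypotheses of Theorem 2 hold for large $N$, and the bounds follow.

In (iii), the standard moment estimate for \eqref{sys} gives $\sup_{s\le t_l}\E|x(s)|^4\le c$. Hence the random matrices being averaged have second moments at most $c$. The maps \eqref{ls} and \eqref{drift} are Lipschitz functions of the moments in a neighborhood of the true ones. The size of the neighborhood and the Lipschitz constant are controlled by the listed quantities. So there is $c_1$ such that \eqref{acc} holds whenever every average is within $\lambda M^{-1/2}/c_1$ of its mean. By Chebyshev's inequality this event has probability at least $1-c/\lambda^2$. For $\lambda=\log M$ it occurs almost surely for all large $M$, by the law of the iterated logarithm. Finally, $\delta\le1$, $T^{-2}\le\delta$, and $T\ge\lambda^{3/2}\ge c\log\lambda$ for large $\lambda$. Theorem 2 now applies.\done

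\section{EXAMPLES AND LOWER BOUNDS}\label{s5}

We begin with a problem outside the scope of \cite{WZ,CWC}. Let $n=m=1$, $A=C=0$, $B=D=1$ and $\Lambda=\diag(4,-1)$. The stabilizing gains are $K\in(-2,0)$, and $\det F(P)=-(P-2)^2$. So $P^*=2$, and the problem is not strictly feasible. By \eqref{ito},
\[
J(u)=2x_0^2+\E\int_0^\infty(u+2x)^2ds .
\]
The Riccati gain $-2$ is not stabilizing, so no optimal control exists for $x_0\neq0$. Nevertheless, Theorem 3(ii) gives stabilizing gains with $P_K=1+2/|K|\le2+c/N$.

For the lower bounds let $m=n$ and $\Lambda=\diag(Q,R)$. Let $S$ be the shift, $Se_1=0$ and $Se_i=e_{i-1}$ for $i\ge2$. The first family is
\begin{equation}\label{ex1}
A=D=0,\qquad B=R=I,\qquad C=S,\qquad Q=qI,\qquad0\le q\le1 .
\end{equation}
The gain $-I$ is stabilizing. For $q>0$ the hypotheses of \cite{WZ} hold, and $P^*=\diag(p_i^*)$ with $p_i^*=(q+p_{i-1}^*)^{1/2}$ and $p_0^*=0$. Hence $P^*\to0$ as $q\to0$, and $P^*=0$ for $q=0$. All these problems lie in one class $\cC_\kappa$.

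\head{Theorem 4} For \eqref{ex1}, run lines 3--5 of Algorithm 1 with $\hL=\cL$, $\lambda\ge4$ and $0\le\delta\le1$, in either of two ways:
\begin{enumerate}
\item[(a)] with $\hG=\Gamma$ and any step $h>0$;
\item[(b)] with $\hG=0$, any steps $h_k\in(0,1/(2\lambda)]$ and any resets to $P_0$.
\end{enumerate}
If $T$ is the sum of the first $N$ steps, then $(P_N)_{nn}\ge(1+2T)^{-1/2^{n-1}}$. The same lower bound therefore holds for $|P_N-P^*|$ when $q=0$, and for its supremum over $0<q\le1$.

\head{Proof} The iterates are diagonal. Their entries are updated by $p_i\gets\phi(p_i,\,q+\delta+p_{i-1})$, with $p_0=0$. In cases (a) and (b) respectively,
\[
\phi(p,v)=\min_{x-hu/2=1}\Big\{p\big(x+\tfrac h2u\big)^2+hvx^2+h(1+\delta)u^2\Big\},\qquad
\phi(p,v)=p+h\Big(v-\frac{p^2}{1+\delta}\Big).
\]
The first function is nondecreasing in $p,v\ge0$. The second is nondecreasing in $v$ and in $p\in[0,\lambda]$, and it keeps the entries in $[0,\lambda]$ because $2+\lambda\le\lambda^2/2$. In both cases, for $0<b\le1$,
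\[
\phi(b,b^2)\ge b,\qquad\phi(b,0)\ge b/(1+2hb).
\]
Let $t$ be the sum of the steps taken so far. These two inequalities show by induction that $p_i\ge(1+2t)^{-2^{1-i}}$ for all $i$. A reset preserves these bounds.\done

Thus the exponent of $T$ in Theorem 3(i) and that of $N$ in Theorem 3(ii) are exact. Case (b) with $\delta=0$ includes the algorithm of \cite{WZ}, started at $\lambda I$ with steps at most $1/(2\lambda)$. Theorem 4 says nothing about other methods, such as policy iteration.

The next bound applies to every method. The second family is
\begin{equation}\label{ex2}
C=2I+S,\quad A=-I-2S+\theta C,\quad B=R=I,\quad D=0,\quad Q=-I-S^\top S,\quad0\le\theta\le\tfrac1{12}.
\end{equation}
We mark the dependence on $\theta$ by an index. For $P=I+E$, the Schur complement of the block $R$ in $F_\theta(P)$ is
\begin{equation}\label{ric}
S^\top ES-E^2+\theta(PC+C^\top P).
\end{equation}
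Since $C+C^\top\ge2I$ and $|C|\le3$,
\begin{equation}\label{pos}
PC+C^\top P\ge I\qquad\text{if }|P-I|\le1/6 .
\end{equation}
So $F_\theta(I)\ge0$. The gain $\bar K=-2I$ satisfies $\Phi_{\bar K}^\top\cL_\theta(I)\Phi_{\bar K}\le-I/2$. Hence $I\le P_\theta^*\le cI$, and the family lies in one class $\cC_\kappa$. At $\theta=0$, \eqref{ric} is the Riccati expression of \eqref{ex1} with $q=0$, so $P_0^*=I$.

One experiment satisfies \eqref{rank} with a common margin for the whole family. Choose finitely many vectors $\bar z_i=(\bar x_i,\bar u_i)$ such that the $\bar z_i\bar z_i^\top$ span $\Sy^{2n}$, and put $\bar x_0=x_0$. On consecutive intervals of length $\rho$, alternate the inputs $(\bar x_i-\bar x_{i-1})/\rho$ and $\bar u_i$. As $B=I$ and $D=0$, we have $\mathsf Z_{2i}/\rho\to\bar z_i\bar z_i^\top$ as $\rho\to0$, uniformly in $\theta$. So one small $\rho$ works for all $\theta$.

By a \emph{learner} we mean any possibly randomized rule that observes the system for a total time $\tau$, over any number of episodes. It may choose initial states and inputs causally from its observations, provided the state equation has a unique strong solution. It then outputs a matrix $\widehat P$ or a gain $K$. Its error is $|\widehat P-P^*|$ or $|P_K-P^*|$, the latter being infinite if $K$ is not stabilizing.

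\head{Theorem 5} There is $c$, depending only on $n$, with the following property. For $\tau\ge c$ and every learner, one of the problems \eqref{ex2} with $\theta\in\{0,\tau^{-1/2}\}$ makes the error at least $\tau^{-1/2^{n+1}}/c$ with probability at least $1/4$.

\head{Proof} Let $\theta=\tau^{-1/2}$ be small. We first show that no output has error below $\theta^\alpha/c$ for both problems. The matrix $E(\mu)=\diag(\mu^{1/2},\mu^{1/4},\dots,\mu^{\alpha})$ satisfies
\begin{equation}\label{chain}
S^\top E(\mu)S-E(\mu)^2=-\mu e_1e_1^\top .
\end{equation}
By \eqref{ric}, \eqref{pos} and Lemma 1, $P_\theta^*\ge I+E(\theta)$. Thus $|P^*_\theta-P_0^*|\ge\theta^\alpha$, which settles the case of an output $\widehat P$.

Next, $F_0(P_\theta^*)+c\theta I\ge0$, so Theorem 1 gives $|P_\theta^*-I|\le c_0\theta^\alpha$ for a constant $c_0$. Suppose a gain $K$ has error at most $\varepsilon\le\theta^\alpha$ for both problems. Then $Y=P_K^\theta-P_K^0$ satisfies $|Y|\le(c_0+1)\theta^\alpha\le1/12$. By \eqref{pos},
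\[
\Phi_K^\top\cL_\theta(Y)\Phi_K=-\theta(P_K^0C+C^\top P_K^0)\le-\theta I,
\]
and hence $\Phi_K^\top\cL_0(Y)\Phi_K\le-\theta I/2$. For any $\nu>0$, this and \eqref{chain} give
\[
\Phi_K^\top F_0(P_K^0+2\nu Y)\Phi_K\le-\nu\theta I\le\Phi_K^\top F_0\big(I+E(\nu\theta)\big)\Phi_K .
\]
Since $K$ is stabilizing, $P_K^0+2\nu Y\ge I+E(\nu\theta)$. Therefore
\[
\nu^\alpha\theta^\alpha\le\varepsilon+2\nu(c_0+1)\theta^\alpha .
\]
As $\alpha<1$, a small fixed $\nu$ gives $\varepsilon\ge\theta^\alpha/c$, as required.

It remains to apply Le Cam's two-point argument \cite{Tsy}. The system with parameter $\theta$ is the system with parameter $0$ driven by $\widetilde w(s)=w(s)+\theta s$. So in both problems the output is the same measurable function of the driving path on $[0,\tau]$ and of the learner's own randomness. By the Cameron--Martin formula, the two laws of the driving path have relative entropy $\theta^2\tau/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two sets of successful outputs are disjoint, so the success probabilities sum to at most $3/2$. One of them is thus at most $3/4$.\done

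Taking $\tau=Mt_l$, Theorem 5 matches Theorem 3(iii) with a fixed large $\lambda$, up to a constant factor.

\section{CONCLUSION}\label{s6}

Under the rank condition, a regularized model-free VI solves every stabilizable SLQ problem with finite value to any prescribed accuracy and returns a stabilizing gain. This answers the question on indefinite control weights raised in \cite{WZ}. On the classes $\cC_\kappa$, with $m=n$ and $\kappa$ large, its worst-case error with exact moments and unit step has exact order $N^{-1/2^{n-1}}$. Given a fixed margin in the rank condition, it also attains the minimax order $M^{-1/2^{n+1}}$ in the number of paths. The statistical lower bound uses a negative state weight, and we have not determined the minimax order for the subclass $Q\ge0$, $R>0$.

\begin{thebibliography}{99}
\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic control, SIAM J. Control, 6, 1968.
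\bibitem{CLZ} S. Chen, X. Li and X. Y. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs, SIAM J. Control Optim., 36, 1998.
\bibitem{RZ} M. Ait Rami and X. Y. Zhou, Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls, IEEE Trans. Automat. Control, 45, 2000.
\bibitem{RZM} M. Ait Rami, X. Y. Zhou and J. B. Moore, Well-posedness and attainability of indefinite stochastic linear quadratic control in infinite time horizon, Systems Control Lett., 41, 2000.
\bibitem{RCMZ} M. Ait Rami, X. Chen, J. B. Moore and X. Y. Zhou, Solvability and asymptotic behavior of generalized Riccati equations arising in indefinite stochastic LQ controls, IEEE Trans. Automat. Control, 46, 2001.
\bibitem{GL} Z.-C. Guo and X. Liang, Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically, arXiv:2207.11220.
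\bibitem{BJ16} T. Bian and Z.-P. Jiang, Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design, Automatica, 71, 2016.
\bibitem{BJ19} T. Bian and Z.-P. Jiang, Continuous-time robust dynamic programming, arXiv:1809.05867.
\bibitem{LLPX} N. Li, X. Li, J. Peng and Z. Q. Xu, Stochastic linear quadratic optimal control problem: a reinforcement learning method, arXiv:2011.14516.
\bibitem{ZL} H. Zhang and N. Li, Data-driven policy iteration algorithm for continuous-time stochastic linear-quadratic optimal control problems, arXiv:2209.14490.
\bibitem{WZ} G. Wang and H. Zhang, Model-free value iteration algorithm for continuous-time stochastic linear quadratic optimal control problems, arXiv:2203.06547.
\bibitem{CWC} X. Cao, B.-C. Wang and Y. Cao, Stabilizer design for policy iteration in stochastic linear quadratic control: a spectrum-assignment approach, arXiv:2608.05953.
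\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim., 10, 2000.
\bibitem{Put} M. L. Puterman, Markov Decision Processes, Wiley, 1994.
\bibitem{FN} J. Foster and P. Ney, Decomposable critical multi-type branching processes, Sankhy\=a Ser. A, 38, 1976.
\bibitem{Dou} R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc., 17, 1966.
\bibitem{Tsy} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\end{thebibliography}

\end{document}
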